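# Tight bounds on the cost of smoothness in positional attention heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained transformers carry a positional basis that varies smoothly with position. Song and Zhong (2023) measure this by the largest $m$-th order mixed difference $S_m$ of its Gram matrix, show that small $S_m$ gives low-rank and low-frequency structure, and argue that smoothness benefits attention. In this paper, we determine how much smoothness is compatible with sharp attention. Consider a head on $T$ positions whose logits are a bilinear form $W$ in the positional means. Each query must put weight $3/4$ on a prescribed key at most $H$ steps back, with queries and targets in the middle half of the sequence. For fixed $m\ge2$ and $m+2\le H\le T/2$, the least possible value of $\|W\|_{\rm op}S_m$ for the hardest pattern has order

$$T^{m+1}\min\Big\{H,\ (T^{2m-2}H)^{\frac1{2m+3}},\ T^{\frac{2m-2}{2m+1}}\Big\},$$

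up to constants depending only on $m$. In the same setting, (1) for large windows the lower bound is attained by modular multiplication tables, (2) for heads of polylogarithmic dimension the worst case is $T^{m+1}H$ up to logarithms, and (3) a fixed offset costs order $T^2$ for every $m$. Smoothness therefore favors regular patterns, and locality alone does not make a pattern cheap.

## 1 Introduction

Transformers use attention to move information between positions, and many heads choose their source by position alone. Song and Zhong (2023) isolate positional information by writing a hidden state as $\mu+\mathrm{pos}_t+\mathrm{cvec}_{c,t}$. Here $\mu$ is the global mean and $\mathrm{pos}_t$ is the centered mean over contexts at position $t$. They find that the *positional basis* $(\mathrm{pos}_t)_{t\le T}$ of language models looks smooth, and they connect this to low rank, to local attention, and to failures on arithmetic.

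Their approximation theorem rewards every additional order of smoothness, but it does not say what a model gives up in return. We ask two questions: (1) how smooth can the basis be if a head must single out individual positions, and (2) which patterns are the most demanding?

We first recall the measure of smoothness. Let $\mathrm{pos}_1,\dots,\mathrm{pos}_T\in\mathbb R^d$ sum to zero. Extend them to all integers by the reflection $\mathrm{pos}_{T+t}=\mathrm{pos}_{T+1-t}$ and period $2T$. With $\nabla v_t=v_t-v_{t-1}$, put

$$S_m=T^{2m}\max_t\|\nabla^m\mathrm{pos}_t\|^2 .$$

For unit vectors this is exactly the quantity $\|\Delta^{(m,m)}\tilde G\|_{\max}$ of Song and Zhong. Indeed, $\Delta^{(m,m)}\tilde G$ is the Gram matrix of the vectors $T^m\nabla^m\mathrm{pos}_t$, and the largest entry of a Gram matrix lies on its diagonal. Their Theorem 1 bounds the normalized error of a $k$-frequency approximation of the Gram matrix by $6(8k)^{-m}S_m$.

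### 1.1 A cost for attention patterns

A *positional head* consists of $\mu$, a positional basis and a query–key matrix $W\in\mathbb R^{d\times d}$. Its logits are

$$B_{ts}=(\mu+\mathrm{pos}_t)^\top W(\mu+\mathrm{pos}_s).$$

This is the positional QK constituent examined in Section D.2 of their paper. Let $I$ be the set of integers in $[T/4,3T/4]$. We use the following terms.

- A head is *normalized* if $\|\mathrm{pos}_t\|=1$ for all $t$ and $\|\mu\|\le1$.
- A *pattern with window $H$* is a map $\pi:\mathcal D\to I$, where $\mathcal D\subseteq I$, such that $1\le t-\pi(t)\le H$.
- A head *realizes* $\pi$ if, for every $t\in\mathcal D$, the softmax of $(B_{ts})_{s\le t}$ gives weight at least $3/4$ to $\pi(t)$.
- $\mathrm{cost}(\pi)$ is the infimum of $\|W\|_{\rm op}S_m$ over normalized heads that realize $\pi$, in any dimension $d$.
- $\mathrm{cost}_r(\pi)$ is the same infimum restricted to $\operatorname{rank}W\le r$, that is, to head dimension $r$.

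The basis may be tailored to $\pi$, so a lower bound on the cost applies to every normalized basis.

**On the middle half.** Reflection forces a smooth basis to slow down at both ends of the sequence. We keep queries and targets in $I$ so that this convention does not drive the answer. All visible keys still compete in the softmax.

### 1.2 Connections to margin complexity

Margin complexity asks for the shortest vectors whose inner products have prescribed signs with unit margin (Linial et al., 2007). Our cost is an analogue for row-wise maxima in which the vectors must lie on smooth curves. The order of the positions now matters, and this links the problem to numerical integration.

### 1.3 Notations

Throughout, $m\ge2$ is fixed, $T$ is larger than a constant depending on $m$, and $m+2\le H\le T/2$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $m$. We write $\|W\|$ for the operator norm and set

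$$\Lambda=\min\Big\{H,\ (T^{2m-2}H)^{\frac1{2m+3}},\ T^{\frac{2m-2}{2m+1}}\Big\}.$$

## 2 Polynomial cost of smoothness

Table 1 lists the resulting exponents, and the findings are as follows.

1. The worst-case cost is of order $T^{m+1}\Lambda$. It is at least $T^{m+1}$ even for a window of constant size.
2. For large windows, heads of small dimension pay polynomially more than unrestricted heads.
3. Fixed offsets cost order $T^2$, whatever the order of smoothness.

**Table 1: Exponent of $T$ in the cost.** The last three rows are worst cases over patterns. The last row ignores logarithmic factors.

| Pattern and head | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|
| Previous token | 2 | 2 | 2 |
| Window $m+2$ | 3 | 4 | 5 |
| Window $T/2$, any head dimension | 17/5 | 41/9 | 62/11 |
| Window $T/2$, constant head dimension $r\ge3$ | 4 | 5 | 6 |

**Local does not mean cheap.** Song and Zhong argue that a smooth QK matrix peaked on the diagonal spreads attention over nearby positions. That argument does not extend to selecting one nearby position. If $m+1$ consecutive queries alternate between two adjacent keys, then $\|W\|S_m\ge2^mT^{m+1}$ (Lemma 2). For $T=512$ and $m=2$ this exceeds $5\times10^8$.

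**Exceptions.** The expensive property is having small differences. A basis that is merely close to a smooth curve can be much cheaper (Section 4.3).

## 3 Key parameters of the cost: window and head dimension

### 3.1 Tight bound via modular multiplication

The hard patterns come from a simple principle.

> *Targets that are spread evenly over the keys cannot all be strict maxima of a very smooth score.*

Take a prime $w$, a run of $w$ consecutive keys labeled $0,\dots,w-1$, and then $N$ consecutive blocks of $(m+1)w$ queries. In the $b$-th block, the $x$-th query attends to the key

$$g_b\,x \bmod w,\qquad 0\le x<(m+1)w, \tag{1}$$

where $g_1,\dots,g_N$ are distinct nonzero residues.

**Theorem 1.** *Over patterns with window $H$,*

$$\max_\pi\ \mathrm{cost}(\pi)\ \asymp\ T^{m+1}\Lambda .$$

*The lower bound is attained by a pattern $\pi^\star$ that occupies at most $H$ consecutive positions. If $\Lambda\ge10(m+2)$, it can be taken of the form (1), with $w\asymp\Lambda$ and $N\asymp\min\{w,H/w\}$. Otherwise it can be taken to alternate between two adjacent keys.*

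For $H\le T^{(m-1)/(m+1)}$ we have $\Lambda=H$. In this range the familiar score $-(s-\pi(t))^2$ is optimal up to constants. For larger windows, the optimal construction replaces the parabola by a convex potential that bends only at the targets of nearby queries. The third term of $\Lambda$ is the smallest only when $m=2$ and $H>T^{4/5}$.

### 3.2 Small heads via counting

The improvement over the parabola uses many dimensions, and this cannot be avoided.

**Theorem 2.** *For $3\le r\le T$, over patterns with window $H$,*

$$\frac{c\,T^{m+1}H}{(r\log T)^{m+1}}\ \le\ \max_\pi\ \mathrm{cost}_r(\pi)\ \le\ C\,T^{m+1}H .$$

Thus, at polylogarithmic head dimension, the parabola is optimal in the worst case up to logarithms for every window. The lower bound also applies when the positional basis has rank at most $r$. In that case $W$ can be compressed to the span of $\mu$ and the basis without changing the logits or increasing its norm.

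## 4 Smoothness: a blessing for regular patterns

### 4.1 Offsets are cheap, multiplication is not

**Proposition 1.** *Let $\pi$ be a pattern of the form $\pi(t)=t_0+t$ or $\pi(t)=t_0-t$ whose domain contains two consecutive positions. Then $\mathrm{cost}(\pi)\asymp\mathrm{cost}_3(\pi)\asymp T^2$.*

This covers previous-token heads and the alignment of digits between operands of fixed length. Such alignments do not force nonsmoothness once weights of order $T^2$ are allowed.

The pattern $\pi^\star$ behaves differently. If a normalized head realizes it with $\|W\|\le cT\Lambda$, then Theorem 1 gives $S_m\ge(8T)^m$. The bound $6(8k)^{-m}S_m$ then exceeds $1$ for every $k\le T$, whereas the zero matrix already has normalized error at most $1$. So Song and Zhong's approximation theorem is vacuous for such a basis.

### 4.2 Beyond positional heads

The lower bound of Theorem 1 uses only linear inequalities between logits, so it survives averaging over contexts.

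**Corollary 1.** *Let $\mathbf h_1,\dots,\mathbf h_T$ be square-integrable random inputs to a head with logits $\mathbf h_t^\top W\mathbf h_s+\alpha_s$, where the $\alpha_s$ are arbitrary constants. Write $\mathbb E\mathbf h_t=\mu+\mathrm{pos}_t$ with $\sum_t\mathrm{pos}_t=0$, and put $\mathrm{cvec}_t=\mathbf h_t-\mathbb E\mathbf h_t$. Suppose that $\mathbb E[\mathrm{cvec}_t^\top W\mathrm{cvec}_s]=0$ for $s<t$. If the head realizes $\pi^\star$ almost surely, then $\|W\|S_m\ge cT^{m+1}\Lambda$. No normalization is required.*

The covariance condition holds in the first layer when tokens are independent, with or without layer normalization. The terms $\alpha_s$ cover ALiBi (Press et al., 2022), since row constants do not affect the softmax.

### 4.3 Near-smoothness is a different property

**Proposition 2.** *Let $1/T\le\varepsilon\le1/10$.*

*(i) Every pattern is realized by a normalized head with $\|W\|\le C\varepsilon^{-2}\log T$ whose positional vectors are each within $C\varepsilon$ of a planar sequence with $S_m\le C$.*

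*(ii) Suppose a positional head realizes the alternating pattern, and its positional vectors are each within $\varepsilon$ of a sequence with $S_m\le K$. Then $\|W\|\ge c\,\varepsilon^{-2}/(1+K)$.*

A basis can therefore look like a smooth planar curve and still support any pattern with moderate weights. The head does this by reading the small rough remainder, which a plot of the leading principal components does not show.

## 5 Related work

The closest work is Song and Zhong (2023), from which we take the decomposition, the quantity $S_m$ and the questions about local attention and arithmetic. They give no bound relating $S_m$ to the weights, and we know of none elsewhere.

Likhosherstov et al. (2021) realize patterns with boundedly many entries per row and column in logarithmic dimension, using unconstrained embeddings. Súkeník et al. (2026) compare the weight costs of sink and diagonal patterns. Han et al. (2026) study which positional patterns a single head can realize across lengths. Selecting a position with a quadratic or circular score at polynomial scale is standard; see, for example, Svete et al. (2026) and Sui et al. (2026). Our results show when the quadratic score is optimal and when it can be beaten.

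Several ingredients of the proofs are classical. Choosing multipliers by a union bound comes from the method of good lattice points (Korobov, 1959). The B-spline weights use the conditions of Strang and Fix (1973). Factoring a sparse matrix through its rows or its columns is a standard bound on the $\gamma_2$ norm (see Tomon, 2025). Counting rounded embeddings is a standard way to prove margin lower bounds (see Ben-David et al., 2002). Our contribution is the convex-potential construction and a matching certificate, which averages the margin inequalities over many lattices at once.

## 6 Limitations

Our results concern worst-case patterns for a single head, and we do not claim that trained models use these patterns. The bounds do not cover rotary embeddings. In deeper layers, positional information may travel through correlations between cvecs, which Corollary 1 excludes by assumption. Theorem 2 leaves open the exact dependence on $r$ when $r$ is a power of $T$.

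## References

- S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- J. Han, Y. Chai, J. Wang. A positional realizability theory of length generalization in single-head attention. arXiv:2610.41218, 2026.
- N. M. Korobov. The approximate computation of multiple integrals. *Dokl. Akad. Nauk SSSR*, 1959.
- V. Likhosherstov, K. Choromanski, A. Weller. On the expressive power of self-attention matrices. arXiv:2106.03764, 2021.
- N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.
- O. Press, N. A. Smith, M. Lewis. Train short, test long. *ICLR*, 2022.
- J. Song, Y. Zhong. Uncovering hidden geometry in Transformers via disentangling position and context. arXiv:2310.04861, 2023.
- G. Strang, G. Fix. A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*, 1973.
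- Y. Sui, J. Zhang, Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
- P. Súkeník, C. López Amado, C. H. Lampert, M. Mondelli. Sink vs. diagonal patterns as mechanisms for attention switch and oversmoothing prevention. arXiv:2605.08453, 2026.
- A. Svete, W. Merrill, R. Cotterell, A. Sabharwal. Revisiting padded transformer expressivity. arXiv:2605.30523, 2026.
- I. Tomon. Factorization norms and Zarankiewicz problems. arXiv:2502.18429, 2025.

# Appendix

## A Proofs for theoretical results

Write $L=\sqrt{S_m}$ and $R=\|W\|S_m$. We begin with control of the lower-order differences.

**Lemma 1.** *For $0\le j\le m$, $\max_t\|\nabla^j\mathrm{pos}_t\|\le LT^{-j}$. In particular, $S_m\ge1$ for a normalized head.*

*Proof.* Each sequence $\nabla^j\mathrm{pos}$ has period $2T$ and mean zero, and any two indices are within cyclic distance $T$. Hence $\max\|\nabla^j\mathrm{pos}\|\le T\max\|\nabla^{j+1}\mathrm{pos}\|$. Iterate up to order $m$. ∎

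For $j\ge1$ this argument does not need the sequence to be centered.

### A.1 Proof of Theorem 1: lower bound

In this subsection we drop the normalization and allow logits

$$B_{ts}=\langle q_t,k_s\rangle+\alpha_s,\qquad q_t=W^\top(\mu+\mathrm{pos}_t),\quad k_s=\mu+\mathrm{pos}_s .$$

We assume only that

$$B_{t,\pi(t)}\ge B_{ts}+1\qquad\text{for } t\in\mathcal D,\ s<t,\ s\ne\pi(t). \tag{2}$$

Realizing $\pi$ implies (2), because $\log3>1$. Put $M=\|W\|LT^{-m}$, so that $\|\nabla^mq_t\|\le M$.

**Lemma 2.** *If the queries $s+2,\dots,s+m+2$ alternate between the keys $s$ and $s+1$, then $R\ge2^mT^{m+1}$.*

*Proof.* The $m+1$ numbers $B_{t,s+1}-B_{ts}$ alternate in sign and have modulus at least $1$. Their $m$-th difference in $t$ therefore has modulus at least $2^m$. It equals $\langle\nabla^mq_{s+m+2},\nabla k_{s+1}\rangle$, whose modulus is at most $ML/T=RT^{-m-1}$. ∎

Now let $w\ge5$ be prime and $\zeta=e^{2\pi\mathrm i/w}$. For $j\in\mathbb Z_w$, let $|j|$ be the distance from $j$ to $w\mathbb Z$. For a finitely supported vector sequence $v$, put $\hat v(j)=\sum_xv_x\zeta^{jx}$.

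**Lemma 3.** *Let $n=O(1)$. If $v$ is supported on an interval of length $O(w)$ and $\|\nabla^nv_x\|\le A$ for all $x$, then*

$$\sum_{j\in\mathbb Z_w}(|j|/w)^{2n}\|\hat v(j)\|^2\le Cw^2A^2 .$$

*Proof.* The transform of $\nabla^nv$ is $(1-\zeta^j)^n\hat v(j)$, and $|1-\zeta^j|\ge4|j|/w$. Summing $\nabla^nv$ over residue classes gives a function on $\mathbb Z_w$ bounded by $CA$. Apply Parseval's identity to this function. ∎

Call a nonzero residue $g$ *good* if, for every $j\neq0$,

$$|gj|\ \ge\ \tau_j:=\frac1{8(m+2)}\Big(\frac w{|j|^2}+\Big(\frac w{|j|}\Big)^{1-1/m}\Big). \tag{3}$$

**Lemma 4.** *At least $w/2$ residues are good.*

*Proof.* For fixed $j\ne0$, the map $g\mapsto gj$ permutes the nonzero residues, so at most $2\tau_j$ of them violate (3). The conditions for $j$ and $-j$ coincide. Since $\sum_jj^{-2}\le2$ and $\sum_{j\le w}j^{-1+1/m}\le mw^{1/m}$, we have $\sum_{1\le j\le w/2}2\tau_j\le w/4$. Finally, $w-1-w/4\ge w/2$. ∎

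The next lemma is the core of the argument.

**Lemma 5.** *If (2) holds for the pattern (1) with distinct good multipliers $g_1,\dots,g_N$, then*

$$1\le CR\Big(\frac1{T^{m+1}w}+\frac{w^m}{T^{2m}\sqrt N}\Big).$$

*Proof.* Shift indices so that the keys are $0,\dots,w-1$. Let block $b$ start at position $t_b$.

*Step 1: averaging the margins.* Fix a smooth function $a:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Define

$$a_u=a(u/w),\qquad z_u=a_u\nabla k_u,\qquad y_u=z_u-z_{u+1}.$$

Then $y$ is supported on $\{0,\dots,w-1\}$. Let $y^\alpha$ be the scalar sequence obtained in the same way from $\alpha$. If $\pi(t)=u$, weight the inequalities (2) for the keys $u-1$ and $u+1$ by $a_u$ and $a_{u+1}$. Since $a_0=a_w=0$, only keys in the run are involved, and we get

$$\langle q_t,y_u\rangle+y^\alpha_u\ge a_u+a_{u+1}. \tag{4}$$

Let $\omega$ be the $(m+1)$-fold convolution of the uniform distribution on $\{0,\dots,w-1\}$. It is supported in $[0,(m+1)w)$. Its generating function vanishes to order $m+1$ at $\zeta^i$ for each $i\ne0$. Hence

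$$\sum_x\omega_xP(x)\zeta^{ix}=0\qquad\text{for } i\ne0 \text{ and every polynomial } P \text{ of degree at most } m. \tag{5}$$

In particular, $g_bx\bmod w$ is uniformly distributed when $x\sim\omega$. Average (4) over block $b$ with weights $\omega$. The $y^\alpha$ term telescopes to zero, and the right side is at least $1/2$. So

$$\tfrac12\le\sum_x\omega_x\langle q_{t_b+x},\,y_{g_bx\bmod w}\rangle .$$

Substitute $y_u=w^{-1}\sum_j\hat y(j)\zeta^{-ju}$, where $\hat y(j)=(1-\zeta^{-j})\hat z(j)$. With $Q_b(i)=\sum_x\omega_xq_{t_b+x}\zeta^{ix}$, we obtain

$$\frac1{4\pi}\le\sum_{j\ne0}\frac{|j|}w\,\|Q_b(g_bj)\|\,\frac{\|\hat z(j)\|}w . \tag{6}$$

*Step 2: the queries.* Let $e_x$ be $q_{t_b+x}$ minus its polynomial interpolant at $x=0,\dots,m-1$. By (5), $Q_b(i)=\widehat{\omega e}(i)$ for $i\ne0$.

Since $\|\nabla^me\|\le M$, repeated summation gives $\|\nabla^{m-n}e_x\|\le Cw^nM$ for $0\le n\le m$ and $|x|=O(w)$. Also $|\nabla^n\omega_x|\le2^nw^{-n-1}$ for $n\le m$. To see this, put one difference on each of $n$ uniform factors, each of which then has $\ell_1$ norm $2/w$, and bound one remaining factor by $1/w$.

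The Leibniz rule now gives $\|\nabla^m(\omega e)\|\le CM/w$. By Lemma 3,

$$\sum_{i\ne0}X_b(i)^2\le CM^2,\qquad\text{where } X_b(i)=(|i|/w)^m\|Q_b(i)\|. \tag{7}$$

*Step 3: the keys.* Let $P$ be the polynomial of degree at most $m-2$ that interpolates $\nabla k_u$ at $u=0,\dots,m-2$. Split $z=z'+z''$, where $z'_u=a_uP(u)$.

Consider $|u|=O(w)$. Newton's formula, Lemma 1 and $w\le T$ give $\|\nabla^nP(u)\|\le CLT^{-1}w^{-n}$ for every $n=O(1)$. Repeated summation gives $\|\nabla^n(\nabla k-P)_u\|\le CLT^{-m}w^{m-1-n}$ for $n\le m-1$. Since $|\nabla^na_u|\le Cw^{-n}$, the Leibniz rule yields

$$\|\nabla^{2m+3}z'\|\le CLT^{-1}w^{-2m-3},\qquad\|\nabla^{m-1}z''\|\le CLT^{-m}.$$

Put $Y(j)=(|j|/w)^{m-1}\|\widehat{z''}(j)\|/w$. By Lemma 3,

$$\frac{\|\widehat{z'}(j)\|}w\le\frac{CL}{T|j|^{2m+3}}\quad(j\neq 0),\qquad\sum_{j\ne0}Y(j)^2\le CL^2T^{-2m}. \tag{8}$$

*Step 4: the contribution of $z'$.* By (7) and the first term of (3), $\|Q_b(g_bj)\|\le CM|j|^{2m}$. So for every $b$, the contribution of $z'$ to (6) is at most

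$$\frac{CML}{Tw}\sum_{j\ne0}|j|^{-2}\le\frac{CR}{T^{m+1}w}.$$

*Step 5: the contribution of $z''$.* Averaged over the blocks, this contribution equals

$$\frac1N\sum_b\sum_{j\ne0}X_b(g_bj)\,Y(j)\Big(\frac w{|g_bj|}\Big)^m\Big(\frac w{|j|}\Big)^{m-2}.$$

By Cauchy–Schwarz and (7), it is at most

$$\frac{CMw^m}{\sqrt N}\bigg(\sum_{j\ne0}Y(j)^2\Big(\frac w{|j|}\Big)^{2m-4}\sum_b|g_bj|^{-2m}\bigg)^{1/2}.$$

For fixed $j$, the residues $g_bj$ are distinct and satisfy $|g_bj|\ge\tau_j$. Hence $\sum_b|g_bj|^{-2m}\le C\tau_j^{1-2m}$. By the second term of (3),

$$\Big(\frac w{|j|}\Big)^{2m-4}\tau_j^{1-2m}\le C\Big(\frac w{|j|}\Big)^{-1-1/m}\le C .$$

By (8), the averaged contribution is at most $CMw^mLT^{-m}/\sqrt N=CRw^mT^{-2m}/\sqrt N$. Averaging (6) over $b$ and adding Steps 4 and 5 proves the lemma. ∎

It remains to choose the parameters. If $\Lambda<10(m+2)$, Lemma 2 suffices. Otherwise, Bertrand's postulate gives a prime $w$ with $\frac\Lambda{2(m+2)}<w\le\frac\Lambda{m+2}$. Take

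$$N=\min\Big\{\Big\lfloor\frac w2\Big\rfloor,\Big\lfloor\frac H{(m+2)w}\Big\rfloor\Big\}\asymp\min\{w,H/w\}$$

good multipliers, which Lemma 4 provides. The pattern occupies at most $N(m+2)w\le H$ positions, so it fits in $I$ and has window $H$. Since $w\le\Lambda$, we have

$$w^{m+1}\le T^{m-1}\min\{w,H/w\}^{1/2}.$$

The second term in Lemma 5 is thus at most a constant times the first, and $R\ge cT^{m+1}w\ge cT^{m+1}\Lambda$. ∎

### A.2 Proof of Theorem 1: upper bound

For a smooth vector function $f$ on $[\frac12,T+\frac12]$, put $|f|_m=\max_{0\le j\le m}T^j\sup\|f^{(j)}\|$. A score $F(t,s)$ has *size at most $K$* if $F(t,s)=\langle q(t),k(s)\rangle$ with $|q|_m|k|_m\le K$. Sizes add: rescale each pair so that $|q|_m=|k|_m$, then concatenate. The next lemma turns a score into a normalized head.

**Lemma 6.** *Suppose $F$ has size at most $K$, with factors in $\mathbb R^r$, and*

$$F(t,\pi(t))-F(t,s)\ge|s-\pi(t)|\qquad\text{for } t\in\mathcal D,\ s\in\{1,\dots,T\}. \tag{9}$$

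*Then $\mathrm{cost}_{r+1}(\pi)\le C(K+T)$.*

*Proof.* Take a smooth $\chi$ with values in $[0,1]$ and $|\chi|_m\le C$, equal to $1$ on $[T/4,3T/4]$ and to $0$ near both endpoints. Set

$$F'(t,s)=2\chi(t)\chi(s)F(t,s)-2(K+T)(1-\chi(s)).$$

For $t\in\mathcal D$, the number $F'(t,s)/2$ is a convex combination of $F(t,s)$ and $-(K+T)$. Since $|F|\le K$, the score $F'$ satisfies (9) with right side $2|s-\pi(t)|$. The softmax weight of $\pi(t)$ is therefore at least $(1+2/(e^2-1))^{-1}>3/4$. Moreover, $F'=\langle q,k\rangle$ for factors in $\mathbb R^{r+1}$ that are constant near the endpoints and satisfy $|q|_m|k|_m\le C(K+T)$.

Put $x=\frac1{10}(q/|q|_m,\ k/|k|_m)$ and $\bar x=\frac1T\sum_{t=1}^Tx(t)$. Define

$$\mathrm{pos}_t=\big(x(t)-\bar x,\ \ x(T+1-t)-\bar x,\ \ \rho(t)\cos\theta(t),\ \ \rho(t)\sin\theta(t)\big),\qquad\mu=(\bar x,0,0,0). \tag{10}$$

Here $\theta(t)=\lambda\cos(\pi(t-\frac12)/T)$, and $\rho(t)>0$ is chosen to give unit norm. Since $\|x\|\le\sqrt2/10$, we have $0.9\le\rho\le1$.

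The first two blocks of (10) sum to zero over $t$. So does the last, because $\rho$ is even and $\theta$ is odd under $t\mapsto T+1-t$. The average of the third block is positive at $\lambda=0$. At $\lambda=\pi$ it is at most

$$\int_0^1\cos(\pi\cos\pi y)\,dy+0.1+O(1/T)<0,$$

since the integral is the Bessel value $J_0(\pi)<-0.3$. Hence some $\lambda\in(0,\pi)$ centers the basis.

The functions $x$ and $\rho$ are constant near the endpoints, and $\theta$ is even about each endpoint. So the reflected curve (10) is smooth, and its $m$-th derivative is $O(T^{-m})$ by the chain rule. This gives $S_m\le C$.

The first block of $\mu+\mathrm{pos}_t$ is $x(t)$. Let $W$ pair its two halves, with the factor $100|q|_m|k|_m$. Then $B_{ts}=F'(t,s)$, $\operatorname{rank}W\le r+1$ and $\|W\|\le C(K+T)$. ∎

Any numbers $(\xi_t)_{t\in\mathcal D}$ have a smooth interpolant $\xi$ with $|\xi|_m\le CT^m\max_t|\xi_t|$. It is obtained by placing a bump of width less than one at each $t$. We use this in both constructions.

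**The parabola.** Let $o$ interpolate the offsets $t-\pi(t)$, and put $F(t,s)=2(t-o(t))s-s^2$. The left side of (9) is $(s-\pi(t))^2$. The two terms have sizes $O(T^{m+1}H)$ and $O(T^2)$. Hence

$$\mathrm{cost}_3(\pi)\le CT^{m+1}H. \tag{11}$$

**The convex potential.** Fix an integer $1\le h\le H$. For $0\le b<T/h$, let $A_b$ be the set of targets of the queries in $\{bh+1,\dots,bh+h\}$, so that $|A_b|\le h$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ that is supported in $(-1,2)$ and equals $1$ on $[0,1]$, and put $\beta_b(t)=\beta(t/h-b)$. At most three of these are nonzero at any point. Fix also a smooth $\psi$ with $\psi(0)=0$ and $\psi(y)=|y|$ for $|y|\ge\frac12$. Define

$$U(t,s)=\sum_b\beta_b(t)\sum_{u\in A_b}\psi(s-u).$$

For $t\in\mathcal D$ and integer $s$, we have $U(t,s)=\sum_uc_{tu}|s-u|$, where $c_{tu}\ge0$, $c_{t,\pi(t)}\ge1$ and $\sum_uc_{tu}\le3h$. Put $\xi_t=\sum_uc_{tu}\operatorname{sign}(\pi(t)-u)$. Convexity gives

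$$U(t,s)\ge U(t,\pi(t))+\xi_t\,(s-\pi(t))+|s-\pi(t)|.$$

So $F(t,s)=\xi(t)s-U(t,s)$ satisfies (9). Since $|\xi_t|\le3h$, its first term has size $O(T^{m+1}h)$.

We factor $U$ in two ways. For $j\ge2$ and any real $s$, at most one integer $u$ has $\psi^{(j)}(s-u)\ne0$.

- *By keys.* Take $q(t)=\sum_b\beta_b(t)\mathbf 1_{A_b}$ and $k(s)=(\psi(s-u))_{u\le T}$. Then $|q|_m\le C\sqrt h\,(T/h)^m$. Both $\|k\|$ and $T\|k'\|$ are $O(T^{3/2})$, and the higher derivatives are $O(1)$. So $|k|_m\le CT^m$.
- *By blocks.* Take $q(t)=(\beta_b(t))_b$ and $k(s)=(\sum_{u\in A_b}\psi(s-u))_b$. Then $|q|_m\le C(T/h)^m$. Both $\|k\|$ and $T\|k'\|$ are $O(hT\sqrt{T/h})=O(T^2)$. Because the window is $H$, each key lies in at most $H/h+2$ of the sets $A_b$, so the higher derivatives are $O(\sqrt{H/h})$. Thus $|k|_m\le CT^m\sqrt{H/h}$.

Both estimates use $m\ge2$. Lemma 6 now gives

$$\mathrm{cost}(\pi)\le C\Big(T^{m+1}h+\frac{T^{2m}}{h^m}\min\{h,H/h\}^{1/2}\Big). \tag{12}$$

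If $\Lambda=H$, use (11). Otherwise take $h=\lceil\Lambda\rceil\le H$. Then $h^{m+1}\ge T^{m-1}\min\{h,H/h\}^{1/2}$, so (12) is $O(T^{m+1}\Lambda)$. ∎

### A.3 Proof of Theorem 2

The upper bound is (11). For the lower bound, let $\ell=\lceil C_1r\log T\rceil$, with $C_1$ chosen below, and let $w=\lfloor H/(2\ell)\rfloor$. If $w<4$, then $H<8\ell$ and Lemma 2 suffices.

Otherwise, take $w$ consecutive keys followed by $w$ groups of $\ell$ consecutive queries. These occupy at most $H$ positions, and there are $w^{\ell w}$ maps from the queries to the keys. Put $\delta=1/64$. We show that not all of these maps can be realized with

$$R\le\delta\,T^{m+1}w/\ell^m. \tag{13}$$

Since $w\ge H/(4\ell)$, this proves the theorem.

Given a function $V$ on the keys, call a key $u$ *available* if some $\xi_u$ with $|\xi_u|\le\delta w$ satisfies

$$V(u)-V(v)\ge\tfrac12+\xi_u(v-u)-\delta(v-u)^2\qquad\text{for all keys } v\ne u. \tag{14}$$

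**Lemma 7.** *At most $w/2$ keys are available.*

*Proof.* For available keys $u<v$, adding their two inequalities gives

$$\frac1{v-u}\le\xi_v-\xi_u+2\delta(v-u).$$

Suppose $n\ge2$ keys are available, and sum this over consecutive ones. Cauchy–Schwarz gives $(n-1)^2/w\le4\delta w$. So $n\le1+w/4\le w/2$. ∎

Consider a normalized head of rank at most $r$ that realizes $\pi$ and satisfies (13). Write $W=W_1W_2^\top$, where $W_1,W_2\in\mathbb R^{d\times r}$ have norm $\|W\|^{1/2}$. Put $q_t=W_1^\top(\mu+\mathrm{pos}_t)$ and $k_s=W_2^\top(\mu+\mathrm{pos}_s)$. By Lemma 1, these vectors have norm at most $2\sqrt R\le T^C$, and their $j$-th differences have norm at most $\sqrt R\,T^{-j}$ for $1\le j\le m$.

Within each group, let $P(t)$ be the polynomial interpolant of $q_t$ at the first $m$ queries. Then $\|q_t-P(t)\|\le\ell^m\sqrt R\,T^{-m}$. Split the logits as $B_{tu}=V_t(u)+f_t(u)$, where $V_t(u)=\langle P(t),k_u\rangle$. By (13),

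$$|\nabla f_t|\le\delta w,\qquad|\nabla^2f_t|\le\delta w/T\le\delta .$$

Hence, with $\xi_u=f_t(u+1)-f_t(u)$,

$$|f_t(v)-f_t(u)-\xi_u(v-u)|\le\delta(v-u)^2. \tag{15}$$

The array $V$ is determined by $(m+1)w$ vectors in $\mathbb R^r$, namely the $w$ keys and $m$ queries from each group. The interpolation coefficients are at most $\ell^m\le T^m$. Rounding all coordinates to multiples of $T^{-C}$, for a large enough $C$, therefore changes each $V_t(u)$ by at most $1/4$. There are at most $T^{C_2rw}$ rounded arrays, where $C_2$ depends only on $m$.

By (2) and (15), the key $\pi(t)$ satisfies (14) for the rounded row $V_t$. By Lemma 7, the number of realizable maps is at most $T^{C_2rw}(w/2)^{\ell w}$. This is less than $w^{\ell w}$ once $C_1\log2>C_2$. ∎

### A.4 Proofs of the results in Section 4

**Proposition 1.** The score $2(t_0\pm t)s-s^2$ satisfies (9) and has size $O(T^2)$, so Lemma 6 gives the upper bound. For the lower bound, two consecutive queries target two adjacent keys, and both keys are visible to both queries. The corresponding mixed difference of $B$ has modulus at least $2$. By Lemma 1, it is at most $RT^{-2}$. ∎

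**Corollary 1.** The random logits satisfy (2) almost surely. For $s<t$, their expectation is $(\mu+\mathrm{pos}_t)^\top W(\mu+\mathrm{pos}_s)+\alpha_s$. So these expected logits satisfy (2), and Section A.1 applies. ∎

**Proposition 2.** For (i), use (10) with $x(t)=\varepsilon(e_{\pi(t)},e_t)$, where $e_1,\dots,e_T$ is the standard basis and the first half of $x(t)$ is zero for $t\notin\mathcal D$. The normalization and centering in Lemma 6 used only $\|x\|\le\sqrt2/10$, so they still apply. Pair the two halves of $x$ with the factor $\varepsilon^{-2}\log(3T)$. The logit is then $\log(3T)$ at $\pi(t)$ and zero elsewhere, so $\pi$ is realized. Each $\mathrm{pos}_t$ is within $C\varepsilon$ of $(0,0,\cos\theta(t),\sin\theta(t))$, and this sequence has $S_m\le C$.

For (ii), the proof of Lemma 2, together with Lemma 1 applied to the smooth sequence, gives

$$2^m\le\|W\|\,\big(\sqrt K\,T^{-m}+2^m\varepsilon\big)\big(\sqrt K/T+2\varepsilon\big).$$

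Since $\varepsilon\ge1/T$, the right side is at most $C(1+K)\|W\|\varepsilon^2$. ∎
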